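\documentclass[aps,prl,amsmath,amssymb]{revtex4}

\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Robust Chaos from Conflicting Loops that Share a Neuron\\ in Discrete-Time Threshold-Linear Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Two feedback loops conflict if their signs differ when both are repeated to a common length. For discrete-time threshold-linear networks with equal delays, we prove that every signed wiring diagram in which two conflicting loops share a neuron is chaotic for an open set of weights and inputs. On an open set of initial states the trajectories are bounded and sensitive to the initial state, and almost all have a positive Lyapunov exponent. Conversely, no choice of weights produces this behavior in a strongly connected diagram without a conflict. For strongly connected circuits in which every two loops share a neuron, this decides exactly which wirings permit chaos. In particular, the feedback-triad of the visual pathway, in which numerical tests had found no chaos, is chaotic on an open set of its two effective weights.
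\end{abstract}

\maketitle

The wiring of a neural microcircuit and the signs of its connections are usually far better known than its synaptic weights. It is therefore natural to ask which kinds of activity the wiring alone permits. Caudill, Brandt, Nussinov and Wessel \cite{Caudill} examined one case, the feedback-triad of the visual pathway, modeled as a discrete-time threshold-linear network. They reduced it to a single equation with two effective weights, charted its behavior, and traced its complexity to a lateral connection. Their numerical tests detected no chaos. Elsewhere, chaos has been established in particular families of discrete-time networks \cite{Wang,Chen,Sinha,Huang}, and its relation to loop structure has been explored through examples \cite{Pasemann,Kaufman}. In the opposite direction, monotonicity is known to obstruct chaos \cite{Hirsch}, and smooth strongly monotone maps cannot have a positive Lyapunov exponent on a set of positive measure \cite{WangYao}. We know of no earlier rule for these networks that covers loops of arbitrary lengths and signs.

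This Letter gives such a rule. A parity condition on two loops that share a neuron is enough for chaos at suitable weights and inputs, whatever the rest of the circuit may be. The chaos is robust in the sense of Ref.~\cite{Banerjee}: it occupies an open set of parameters. For strongly connected circuits whose loops all pass through one hub, as those of the triad do, the condition is also necessary.

We use the model of Ref.~\cite{Caudill} with arbitrary wiring and with the common delay as the unit of time,
\begin{equation}
x_i(t)=\Big(\sum_{j=1}^N w_{ij}x_j(t-1)+s_i(t)\Big)^+,\qquad u^+=\max\{0,u\}.
\label{net}
\end{equation}
A \emph{diagram} is a directed graph on the $N$ neurons with a sign on each edge. Self-connections are allowed and parallel edges are not. Weights are \emph{admissible} if $w_{ij}$ has the sign of the edge $j\to i$ and vanishes when there is no such edge. Any neuron may receive an input of either sign. A \emph{loop} is a simple directed cycle, and the sign of a walk is the product of the signs of its edges. Loops with lengths $k,m$ and signs $\sigma,\sigma'$ \emph{conflict} if
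\begin{equation}
\sigma^{m/g}\ne(\sigma')^{k/g},\qquad g=\gcd(k,m).
\label{conflict}
\end{equation}
We write $J(t)=\partial\bm x(t)/\partial\bm x(0)$, which exists for almost every initial state, and $\|\cdot\|$ for the maximum norm.

\begin{theorem}
(a) Suppose that two conflicting loops share a neuron. Then there are a nonempty open set of admissible weights, a nonempty open set $O$ of positive initial states, a vector $\bm s$, and $\delta,r,\lambda>0$ such that the following holds for all these weights and all inputs with $\sup_t\|\bm s(t)-\bm s\|\le\delta$. Every trajectory from $O$ is bounded. Every nonempty open subset of $O$ contains two states whose trajectories separate to distance at least $r$. For almost every state in $O$,
\[
\liminf_{t\to\infty}t^{-1}\log\|J(t)\|\ge\lambda .
\]
(b) Suppose that no two loops in the same strongly connected component conflict, and take any admissible weights. If the diagram is strongly connected, then for every input sequence and almost every initial state with a bounded trajectory, $\|J(t)\|$ grows at most polynomially. Without strong connectivity, suppose that the $s_i(t)$ are independent random variables with uniformly bounded densities. Then, for each initial state, $\|J(t)\|$ almost surely grows at most polynomially if the trajectory is bounded.
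\end{theorem}

Say that a diagram \emph{permits chaos} if, for some admissible weights and constant input, a set of initial states of positive measure has bounded trajectories with $\limsup t^{-1}\log\|J(t)\|>0$. Since a negative loop conflicts with any positive self-connection, the theorem gives two exact classifications.

\begin{corollary}
A strongly connected diagram in which every two loops share a neuron permits chaos if and only if two of its loops conflict. A strongly connected diagram in which every neuron excites itself permits chaos if and only if it has a negative loop.
\end{corollary}

The construction behind (a) also applies to the exact equation studied in Ref.~\cite{Caudill}, where only the hub receives input.

\begin{corollary}
For every sufficiently small $\epsilon>0$ and all $(\eta,\xi)$ in a neighborhood of $(-1-\epsilon-\epsilon^2+\epsilon^5,\ \epsilon)$, the triad equation
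\begin{equation}
x(t)=\big[1+\eta x(t-2)+\xi x(t-3)\big]^+
\label{triad}
\end{equation}
has the three properties in Theorem 1(a) on an open set of positive initial histories.
\end{corollary}

We begin by restating Eq.~(\ref{conflict}). Let $\Gamma$ be a negative loop whose length is $2^n$ times an odd number, and put $\zeta=\exp(i\pi/2^n)$. For a walk $W$ of length $|W|$ define
\[
\chi(W)={\rm sign}(W)\,\zeta^{-|W|}.
\]
This quantity is multiplicative under concatenation. A positive loop is free of conflict with $\Gamma$ exactly when $2^{n+1}$ divides its length. A negative loop is free of conflict exactly when its length is also $2^n$ times an odd number. Thus a loop conflicts with $\Gamma$ if and only if $\chi\ne1$ on it.

Part (b) is the easier half. It is an elementary counterpart of Ref.~\cite{WangYao} for maps that are neither smooth nor strongly monotone. In a component without conflict, $\chi=1$ on all closed walks, where we take $\zeta=1$ if there is no negative loop. Appending a return walk shows that two walks in the component with the same ends and the same length have the same sign.

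Let $i,j$ lie in one component, and let $y$ be either $x_j(0)$ or $s_j(t')$. The difference quotient of $x_i(t)$ with respect to $y$ is a sum over walks of one length from $j$ to $i$. Each term is a product of weights and of nonnegative difference quotients of the rectifier. Hence $x_i(t)$ is monotone in $y$, and for every $K>0$,
\begin{equation}
\int\Big|\frac{\partial x_i(t)}{\partial y}\Big|\,{\bf 1}\{x_i(t)\le K\}\,dy\le K .
\label{mono}
\end{equation}
In the strongly connected case, take $y=x_j(0)$, integrate over a bounded range of the other coordinates, and sum over $t$ with weights $t^{-2}$. The result is finite, so $\|J(t)\|=O(t^2)$ for almost every initial state whose trajectory is bounded by $K$.

With random inputs, Eq.~(\ref{mono}) bounds the expectation of $|\partial x_i(t)/\partial s_j(t')|\,{\bf 1}\{x_i(t)\le K\}$ by a constant. Summing over $t'\le t$ and over $t$ with weights $t^{-3}$ shows that, almost surely on bounded trajectories, these derivatives are $O(t^3)$ uniformly in $t'$. Almost surely no neuron is ever exactly at threshold, so $J(t)$ is a sum over walks. Cut each walk after its first edge and at each of its at most $N-1$ changes of component. Each entry of $J(t)$ becomes a sum of $O(t^N)$ terms, each a bounded multiple of a product of at most $N$ of these derivatives. This proves (b).

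For part (a), we first isolate two loops that overlap as simply as those of the triad. Let $\Gamma,\Gamma'$ conflict and share a neuron, with $\Gamma$ negative. Cut $\Gamma'$ at its visits to $\Gamma$. Close each piece into a loop $\Gamma_i$ with the arc of $\Gamma$, possibly a single neuron, that leads from its end back to its start. The added arcs together form a closed walk on $\Gamma$, so $\prod_i\chi(\Gamma_i)=\chi(\Gamma')\ne1$. Some $\Gamma_i$ therefore conflicts with $\Gamma$, and it meets $\Gamma$ in a single directed path. We call the first neuron of this path the hub.

Let the two loops so obtained have lengths $k\le m$, with the negative one listed first if $k=m$. The second loop has a neuron that is not on the first, because there are no parallel edges. For any $\eta,\xi$ with the signs of the first and second loop, the circuit can realize either of the equations
\begin{subequations}
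\label{scalar}
\begin{align}
u_t&=s+\eta u^+_{t-k}+\xi u^+_{t-m},\label{sa}\\
u_t&=s+\eta u_{t-k}+\xi u^+_{t-m}\label{sb}
\end{align}
\end{subequations}
in any prescribed range $|u_t|<B$, as follows. Give the two loop edges entering the hub the strengths $|\eta|$ and $|\xi|$, the other loop edges strength one, and all remaining edges strength zero for now. Give the neurons off the loops input one. Select the hub in case (\ref{sa}), and a neuron lying only on the second loop in case (\ref{sb}). Constant inputs can then be chosen so that a loop neuron $l$ steps from the hub has activity $u^+_{t-l}$ if it is the selected one, $B\pm u^+_{t-l}$ if it comes after the selected one, and $B\pm u_{t-l}$ otherwise. The signs are dictated by the edges. Only the selected neuron ever reaches threshold, and the state of the circuit is a Lipschitz function $\Phi(U_t)$ of the window $U_t=(u_{t-m+1},\dots,u_t)$. Each of Eqs.~(\ref{scalar}) consists of $g$ interleaved copies of the same equation with the coprime lags $k/g$ and $m/g$.

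We next identify a property of the scalar equation that survives when the remaining edges are restored. A \emph{slope sequence} of a solution has $\theta_t=1$ if $u_t>0$, $\theta_t=0$ if $u_t<0$, and either value if $u_t=0$. We call $t$ \emph{open} if $\theta_t=1$. A \emph{variation} $v_t$, with windows $V_t$, solves the equation obtained by dropping $s$ and replacing $u_t$ by $v_t$ and $u_t^+$ by $\theta_tv_t$.

A \emph{trap} of strength $\Lambda$ and complexity $z\ge1$ is a nonempty compact set $\Sigma$ of windows, with an assigned return time $t_1=n(U_0)\ge1$ for each $U_0\in\Sigma$, that has the following properties. Here $t_2=t_1+n(U_{t_1})$.
\begin{itemize}
\item[(T1)] $U_{t_1}$ lies in the interior of $\Sigma$, at most $z$ of $u_1,\dots,u_{t_1}$ vanish, and $n_{\max}\le z\,n_{\min}$.
\item[(T2)] For every slope sequence, some variation has $\|V_{t_1}\|\ge\|V_0\|>0$.
\item[(T3)] For every slope sequence, every variation has $\Lambda\|V_{t_1}\|\le\max\{\|V_0\|,\|V_{t_2}\|\}$.
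\end{itemize}

\begin{lemma}
If one of Eqs.~(\ref{scalar}), with lags $k/g$ and $m/g$, has a trap with $\Lambda>2^{gz^2}$, then Theorem 1(a) holds.
\end{lemma}

\emph{Proof.} The windows visited by solutions from $\Sigma$ form a compact set, since each is reached from $\Sigma$ within $n_{\max}$ steps. Take $B$ larger than all their norms by at least two. Let ${\cal K}$ be the compact, forward invariant set of circuit states $\Phi(U)$ in which all $g$ copies have such windows.

By (T3), a variation that is nonzero at one return is at least $\Lambda$ times larger at an adjacent return. It must then keep growing by this factor, return after return, in the same direction of time. The variation in (T2) grows forward. Between returns, norms increase by at most a bounded factor.

A variation of the circuit at time $t$ determines $V_{t+m}$, and for $t\ge m$ it is determined by $V_t$, in both cases through bounded linear maps. Every scalar variation also gives one of the circuit. Let $J_t$ be the product of the first $t$ one-step Jacobians for any slope sequence of a trajectory in ${\cal K}$, and let $T=gT'$. We obtain, with $C$ independent of $T$,
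\[
\|J_T\|\ge C^{-1}\Lambda^{T'/n_{\max}},\qquad
\|J_T\bm y\|\le C\Lambda^{-T'/n_{\max}}\max\{\|\bm y\|,\|J_{2T}\bm y\|\}.
\]
By (T1), the trajectory of any one point of ${\cal K}$ has at most $P\le C\,2^{gz^2T'/n_{\max}}$ slope words of length $T$. We may therefore fix $T$ so large that $\|J_T\|\ge3$ and $3P\|J_T\bm y\|\le\max\{\|\bm y\|,\|J_{2T}\bm y\|\}$ for all $\bm y$.

Now change all weights and inputs by at most $\delta$. This range includes an open set of admissible weights. Start within $\delta$ of a state $\Phi(U)$ whose copies all lie in $\Sigma$. This range includes an open set $O$ of positive states. Define $u_t$ from the total input to the hub as before. As long as $|u_t|\le B-1$, the state is $\Phi(U_t)+O(\delta)$, because an error crosses at most $m$ loop edges before reaching the hub. Thus $u_t$ solves the scalar equation with errors $O(\delta)$. By (T1) and a finite cover of $\Sigma$, each copy still returns to $\Sigma$ within $n_{\max}$ of its steps if $\delta$ is small. By induction, the trajectory stays within $O(\delta)$ of ${\cal K}$ forever.

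Each point of ${\cal K}$ has a neighborhood from which, for small $\delta$, perturbed trajectories use only that point's slope words during $2T$ steps. A finite cover of ${\cal K}$ has two consequences. First, for small $\delta$, every stretch of $2T$ steps of a perturbed trajectory satisfies
\begin{equation}
\|J_T\|\ge2,\qquad 2P\|J_T\bm y\|\le\max\{\|\bm y\|,\|J_{2T}\bm y\|\}.
\label{double}
\end{equation}
Second, there is $r>0$ such that trajectories lying within $r$ of one another at some time use at most $P$ words during the next $T$ steps.

By Eq.~(\ref{double}), some vector doubles in the first $T$ steps, and a vector that doubles in one block of $T$ steps grows by at least $2P$ in the next. For a given input, the states admitting a given word form a closed convex cell on which the evolution is affine. For every $t$, almost every initial state is interior to such a cell, and there $J(t)=J_t$. This gives the exponent $\lambda=T^{-1}\log2$.

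Sensitivity follows from the segment-growth argument familiar from the Lozi map \cite{Misiurewicz}. Any nonempty open subset of $O$ contains a segment that lies in one cell and whose direction doubles in $T$ steps. If its image is shorter than $r$, a subsegment with at least $1/P$ of its length has a common next word. That subsegment is stretched by at least $2P$. Repeating this step doubles the length until it reaches $r$. $\square$

It remains to construct the traps. The next lemma completes the proof of Theorem 1.

\begin{lemma}
For coprime $k\le m$ and any conflicting signs of $\eta$ and $\xi$, with $\eta<0$ if $k=m$, suitable parameters in one of Eqs.~(\ref{scalar}) give traps of arbitrarily large strength and bounded complexity.
\end{lemma}

There are three cases. If $k=m=1$, take Eq.~(\ref{sb}) with $s=-1$, $\eta=-3/2$ and $\xi=3$. This is the tent map $u\mapsto\frac32|u|-1$, the mechanism found in Ref.~\cite{Sinha}. It maps $\Sigma=[-6/5,6/5]$ into its interior. The orbit $0,-1,\frac12,-\frac14,\dots$ never returns to zero, since its denominators grow. A constant return time $n$ therefore gives strength $(3/2)^n$ and complexity one.

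The second case is $k=1<m$ with $\xi>0$. Conflict then means that $\eta=-p<0$ and $m=2h+1$ with $h\ge1$. Take Eq.~(\ref{sb}) with $p>1$ and $s=-1-p$, and put $y_i=u_{2i}/(p^2-1)$ and $\kappa=p\xi$. While the odd-time values are negative,
\begin{equation}
y_{i+1}=p^2y_i+1-\kappa y^+_{i-h}.
\label{fire}
\end{equation}
For fixed $\kappa$ and bounded $y$, the new odd-time values are $-2+O(p-1)$ and so remain negative. Define $\Sigma$ by $y_0\in[-4,-1]$ and $y_{-1},\dots,y_{-h}\in[-h-5,-1]$, with the odd entries in $[-3,-1]$.

Fix a large $\kappa$ and first put $p=1$ in Eq.~(\ref{fire}). The sequence climbs in unit steps to its first positive value $y_j\le1$, and on to $y_{j+h}$. Since $y_{j+1}>1$, we have $y_{j+h+2}\le h+3-\kappa$. The last term in Eq.~(\ref{fire}) stops acting by index $j+2h+2$, at a value between $-C\kappa$ and $2h+3-\kappa$, where $C$ depends only on $h$. The sequence then climbs in unit steps again. We take the return at its first value in $[-3,-2]$, where the window is interior to $\Sigma$. The return time is comparable to $\kappa$, and $y_i\le-1$ except for $j-1\le i\le j+h+1$.

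For $p$ close to one, the same return times work by uniform continuity. The open indices lie in the range just given and include $j+1$. So (T1) holds with $z$ independent of $\kappa$. The return multiplies $v_0$ by a factor that tends, as $p\to1$, to $\sum_nc_n(-\kappa)^n$. Here $c_n$ counts the sets of $n$ open indices with gaps larger than $h$. Only finitely many such polynomials occur, and all have $c_1\ge1$, so the factor is uniformly large in modulus for large $\kappa$. In the window at each return $v_t=-pv_{t-1}$, so the norm of that window is the modulus of its last entry. Properties (T2) and (T3) follow, with $\Lambda\to\infty$ as $\kappa\to\infty$.

The third case covers all remaining pairs. We write the equation as
\begin{equation}
u_t=1-p\,u^+_{t-d}+\gamma\,\psi(u_{t-\ell}),\qquad \gamma=\pm\epsilon,\quad d\ge2,
\label{weak}
\end{equation}
with $\epsilon$ small and $p$ near one. If $\xi<0$, this is Eq.~(\ref{sb}) with $d=m$, $\ell=k$ and $\psi(u)=u$. If $\xi>0$ and $k\ge2$, it is Eq.~(\ref{sa}) with $d=k$, $\ell=m$, $\gamma>0$ and $\psi(u)=u^+$. From now on, constants depend only on $d$ and $\ell$.

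The idea is as follows. At $\epsilon=0$ and $p=1$ there are $d$ neutral oscillators, and the weak loop makes them reverse one after another. We tune $p$ so that each reversal is started by a faint echo of the previous one. The size of the echo depends on the fraction of a step at which the previous reversal ended. The long growth that follows amplifies this dependence by a factor of order $1/\epsilon$ or more. The mechanism is akin to shear-induced chaos \cite{LinYoung}.

Put $\omega=\ell$ if $\gamma>0$ and $\omega=\ell+d$ if $\gamma<0$. Conflict says that $\omega$ is odd, so $\omega$ is coprime to $2d$. A time, or \emph{site}, $t$ has \emph{class} $j$ if $t\equiv j\omega\pmod{2d}$. A \emph{period} is $2d$ steps. We call class $0$ \emph{falling}, classes $1,\dots,d$ \emph{on}, class $d+1$ \emph{rising}, and classes $d+2,\dots,2d-1$ \emph{off}.

A \emph{path} consists of strong steps, of length $d$ and factor $-p$, and weak steps, of length $\ell$ and factor $\gamma$. Its factor is the product of those of its steps. A strong step advances the class by $d$. A weak step advances it by $1$ if $\gamma>0$ and by $1+d$ if $\gamma<0$. This gives a \emph{sign rule}: a path with $n$ weak steps advances the class by $n$ if its factor is positive, and by $n+d$ if its factor is negative.

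Suppose for the moment that on sites are positive and off sites are negative. Substitute Eq.~(\ref{weak}) into itself repeatedly, leaving the terms $u^+$ at falling and rising sites unexpanded. This expresses $u_t$ as a sum over paths. Except at the start of a path, a strong step can leave only an on site, and it then lands on a site that is not on. A path with $n$ weak steps thus has $O(n+1)$ steps, and the factors of all such paths into $t$ have total modulus at most $C(C\epsilon)^n$. At a rising site the sign rule gives
\begin{equation}
u_t=\mu+p^2u^+_{t-2d}-D_t+E_t+R_t .
\label{exact}
\end{equation}
The direct term $D_t\ge0$ and the echo $E_t\ge0$ come from falling sites, along paths with $1$ and $d+1$ weak steps respectively. The remainder $R_t$ contains the paths from rising sites with at least $d$ weak steps, those from falling sites with at least $2d+1$, and a term $O((C\epsilon)^{t/C})$ for $t\ge C$ due to the initial window.

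The constant $\mu$ is the value at rising sites of the periodic solution of the linear equation in which the unexpanded terms are set to zero. That solution is $1+O(\epsilon)$ at on sites and $O(\epsilon+|p-1|)$ elsewhere. Applying the equation twice gives $\mu=1-p+\epsilon+O(\epsilon^2+\epsilon|p-1|)$. By continuity we can fix $p$ so that
\begin{equation}
\mu=\epsilon^{d+3},\qquad p=1+\epsilon+O(\epsilon^2).
\label{tune}
\end{equation}

We also need a coarser formula. If $\|U_0\|\le2$, then $|u_t|\le2$ for all $t$ and $u_t\le1+2\epsilon$ for $t\ge1$. For $t>d$ it follows that $u_t=u_t^++O(\epsilon)$ and $u_t^++u^+_{t-d}=1+O(\epsilon)$. If $u_{t-d}>0$, two applications of Eq.~(\ref{weak}) give
\[
u_t=1-p+p^2u^+_{t-2d}+\gamma\big[\psi(u_{t-\ell})-p\,\psi(u_{t-\ell-d})\big].
\]
For either sign of $\gamma$, and for $t>t_0=4(d+\ell)$, this becomes
\begin{equation}
u_t=u^+_{t-2d}+2\epsilon\big(u^+_{t-2d}+u^+_{t-\omega}-1\big)+O(\epsilon^2)
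\qquad\text{if }u_{t-d}>0 .
\label{coarse}
\end{equation}

Let $\Sigma$ be the compact set of windows with $\|U_0\|\le2$ whose solutions satisfy, for $-m<t\le t_0$,
\begin{equation}
0.4\le u_t\le0.6\ \text{ in class }0,\qquad
u_t\ge0.1\ \text{ in classes }1,\dots,d,\qquad
u_t\le-\epsilon/10\ \text{ otherwise}.
\label{sigma}
\end{equation}
To see that $\Sigma$ is nonempty, start with $1/2$ in classes $0$ and $d$, with $1+10\epsilon$ in classes $1,\dots,d-1$, and with $-\epsilon$ in the others. Up to time $t_0$ the solution stays within $O(\epsilon)$ of this profile. The last inequality in (\ref{sigma}) follows from Eq.~(\ref{weak}) for $t\le d$. For $t>d$ it follows from Eq.~(\ref{coarse}), whose derivation already applies to this solution.

We now follow any solution from $\Sigma$ until its return. As long as the falling and rising values are at most $0.7$, induction using Eqs.~(\ref{weak}) and (\ref{coarse}) gives $u_t\ge0.3-O(\epsilon)$ at on sites and $u_t\le-\epsilon/2$ at off sites after $t_0$. Thus Eq.~(\ref{exact}) is valid, and Eq.~(\ref{coarse}) applies at all falling and rising sites. If $t$ is falling, then $t-\omega$ is off or rising. If $t$ is rising, then $u^+_{t-\omega}-1=-u^+_{t-\omega-d}+O(\epsilon)$, and $t-\omega-d$ is falling.

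At first, by Eq.~(\ref{coarse}), the rising sites stay negative as long as the falling values exceed a suitable $C\epsilon$. Meanwhile the falling values decrease by between $\epsilon/2$ and $3\epsilon$ per period. Let $t_a$ be the last falling site of this stage. Then $u_{t_a}=O(\epsilon)$, and $L'=t_a/(2d)$ is comparable to $1/\epsilon$.

Over any bounded number of further periods, Eq.~(\ref{coarse}) keeps $u^+=O(\epsilon^2)$ at rising sites. The decrease therefore continues, and within $O(1)$ periods a falling site has $u_t\le0$. All later falling sites have $u_t\le-\epsilon/2$. For any slope sequence, the open falling sites are consequently those up to a time $\tau=t_a+O(1)$. The falling value $n$ periods before $\tau$ is $O(\epsilon(n+1))$. Let $M_t$ be the largest $u^+$ at rising sites before $t$. For $t>t_a$ we then have
\[
E_t=O(\epsilon^{d+2}),\qquad R_t=O(\epsilon^dM_t+\epsilon^{2d+2}).
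\]
By Eq.~(\ref{exact}), $M_t=O(\epsilon^{d+2})$ for $t=t_a+O(1)$.

Let $n_*$ be the greatest length of a path contributing to the direct term. At rising sites $t>\tau+n_*$ we have $D_t=0$. Since $d\ge2$, we also have $\epsilon^{2d+2}\le\epsilon\mu$. Inductively $M_t\le u^+_{t-2d}+O(\epsilon^{d+2})$, and
\begin{equation}
u_t=\big(1+2\epsilon+O(\epsilon^2)\big)u^+_{t-2d}+\big(1+O(\epsilon)\big)\mu+E_t .
\label{rise}
\end{equation}
These values are positive and increasing, which closes the induction. In particular, every rising site after $\tau+n_*$ is open.

Choose a site $t_b=t_a+C$ of class $1$, with $C$ so large that $t_b-m$ exceeds $\tau+n_*$ and every path from $\tau$ contributing to the echo ends before $t_b$. Let $t_1$ be the first site of class $1$ after a rising value reaches $1/2$, and put $L=(t_1-t_b)/(2d)$. Near $t_b$ the rising value $u$ lies between $\mu/2$ and $O(\epsilon^{d+2})$. By Eq.~(\ref{rise}), each later period multiplies $u$ by at least $1+\epsilon$, and multiplies $u+\mu/\epsilon$ by at most $1+2\epsilon+O(\epsilon^2)$. Hence
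\begin{equation}
C^{-1}\le\frac{\epsilon L}{\log(1/\epsilon)}\le C,\qquad
(1+2\epsilon)^L\ge C^{-1}\epsilon^{-d-2},
\label{long}
\end{equation}
where the second bound uses $L\epsilon^2\to0$.

Within a bounded distance of $t_1$, the values are $1/2+O(\epsilon)$ in classes $1$ and $d+1$, are $1+O(\epsilon)$ in classes $2,\dots,d$, and lie between $-O(\epsilon)$ and $-\epsilon/2$ in the others. In particular the bound $0.7$ is never reached. Moving the origin of time to $t_1$ lowers every class by one, so $U_{t_1}$ satisfies all the inequalities defining $\Sigma$ strictly. Values can vanish only between $t_a$ and $t_b$, and all return times are comparable by (\ref{long}). This proves (T1) with $z$ independent of $\epsilon$.

We turn to the variations. Up to $t_a$ the open classes are $0,\dots,d$. From $t_b-m$ on they are $1,\dots,d+1$, which is the same pattern shifted. The return therefore acts on variations by $A^LGA^{L'}$, where $A$ propagates this pattern through one period and $G$ propagates from $t_a$ to $t_b$.

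At $\epsilon=0$ the variation obeys $v_t=-\theta_{t-d}v_{t-d}$, and it survives only at multiples of $d$. There $A$ has a simple eigenvalue $1$, and all its other eigenvalues are zero. For small $\epsilon$, $A$ thus has a simple eigenvalue $\nu$ near $1$ with a bounded rank-one spectral projection $\Pi$, and $(A-\nu\Pi)^m=O(\epsilon)$. It follows that
\begin{equation}
A^n=\nu^n\Pi+O\big((C\epsilon)^{\lfloor n/m\rfloor}\big).
\label{power}
\end{equation}
Apply the path expansion to the variation that is multiplied by $\nu$ in each period. Apart from two strong steps, every path from class $0$ to class $0$ has at least $d$ weak steps. Therefore $\nu=p^2+O(\epsilon^d)=1+2\epsilon+O(\epsilon^2)$.

Define $\phi$ by $\Pi G\Pi=\phi\Pi$. The key estimate is
\begin{equation}
|\phi|\ge C^{-1}\epsilon^{d+1}.
\label{key}
\end{equation}
To prove it, put $n_0=m(d+2)$. By Eq.~(\ref{power}),
\[
A^{n_0}GA^{n_0}=\nu^{2n_0}\phi\,\Pi+O(\epsilon^{d+2}).
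\]
One entry of this matrix is $\partial v_{t''}/\partial v_{t'}$, where $t'=t_a-2dn_0$ has class $0$ and $t''=t_b+2dn_0$ has class $1$. This entry is the sum of the factors of the \emph{open paths} from $t'$ to $t''$, meaning those in which every step through a rectifier leaves an open site. The number and the lengths of these paths are bounded. By the sign rule, each has $1+qd$ weak steps for some $q\ge0$, and has sign $(-1)^q$. The paths with the smallest $q$ therefore cannot cancel. Estimate (\ref{key}) follows once we exhibit one open path with $q\le1$.

Strong steps form an open path from $t'$ to $\tau$. They also form one to $t''$ from any rising site between $\tau+n_*$ and $t''$. It is thus enough to join $\tau$ to such a site using $d+1$ weak steps. Suppose first that $\psi(u)=u^+$. Then a direct path has one step of each kind, so $n_*=d+\ell$. Take $d+1$ weak steps through the on classes $1,\dots,d$. Their total length $(d+1)\ell$ exceeds $n_*$ because $\ell>1$. Suppose instead that $\psi(u)=u$, so that weak steps are always allowed. Direct paths exist: take a strong step and a weak step, and add a strong step if this lands in class $1$. Extend a longest direct path by $d$ weak steps, and again add a strong step if this lands in class $1$. The result is open, ends at a rising site, and is longer than $n_*$. This proves (\ref{key}).

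Combining Eqs.~(\ref{long})--(\ref{key}), we find
\[
A^LGA^{L'}=\rho\,\Pi+O\big(e^{-1/(C\epsilon)}\big),\qquad
\rho=\nu^{L+L'}\phi,\qquad
\frac1{C\epsilon}\le|\rho|\le\epsilon^{-C}.
\]
The number $\rho$ depends on the solution and its slopes, but $\Pi$ does not. Taking $V_0$ in the range of $\Pi$ gives (T2). If $\rho'$ is the number belonging to the second return, then $V_{t_2}=\rho'V_{t_1}+o(1)\|V_0\|$. Hence $|\rho'|\,\|V_{t_1}\|\le\|V_0\|+\|V_{t_2}\|$, which gives (T3) with $\Lambda=1/(2C\epsilon)$. Lemma 2 and Theorem 1 are proved. $\square$

Corollary 2 is the case $d=2$, $\ell=3$, $\gamma=\epsilon$ and $\psi(u)=u^+$, with $x(t)=u_t^+$. Here Eq.~(\ref{exact}) reads
\[
u_t=(1-p+\epsilon+\epsilon^2)+p^2u^+_{t-4}-2p\epsilon\,u^+_{t-5}+\epsilon^3u^+_{t-9}-p\epsilon^2u^+_{t-8},
\]
so Eq.~(\ref{tune}) gives $p=1+\epsilon+\epsilon^2-\epsilon^5$. Apply the proof of Lemma 1 to a hub that excites a chain of two neurons, both of which feed back to it. Up to a translation, the state of this circuit is the history $(x(t),x(t-1),x(t-2))$, and the allowed initial states include an open set of positive histories. Small changes of the two feedback weights, with a compensating change of the hub's input, give Eq.~(\ref{triad}) for all nearby $(\eta,\xi)$. $\square$

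The assumption in Theorem 1(a) that the loops share a neuron cannot be dropped. Take two neurons that excite each other, one of which inhibits itself while the other excites itself. The self-connections conflict, yet rescaling one activity makes $w$ symmetric. Following Marcus and Westervelt \cite{Marcus}, for constant input put
\[
H(\bm x,\bm y)=\tfrac12|\bm x|^2+\tfrac12|\bm y|^2-\bm x\cdot w\bm y-\bm s\cdot(\bm x+\bm y).
\]
The state $\bm x(t+1)$ minimizes $H(\,\cdot\,,\bm x(t))$ over nonnegative vectors. So $H(\bm x(t),\bm x(t-1))$ drops by at least $\frac12|\bm x(t+1)-\bm x(t-1)|^2$ in the next step. For generic weights there are finitely many points of period at most two, and every bounded trajectory then converges to the orbit of one of them. By Baire's theorem, the trajectories from some open subset of $O$ all stay within $r/3$ of one periodic trajectory from a fixed time on. This excludes sensitivity. We leave open which diagrams permit chaos when all their conflicts are between disjoint loops.

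These results have three implications for microcircuits of the form (\ref{net}). First, the lengths of loops matter as much as their signs. Two negative loops of lengths one and two through a common neuron permit chaos without any positive loop. A strongly connected, purely inhibitory circuit never does, however large, because the sign of each walk is fixed by its length. Second, the capacity for chaos can be certified from a fragment of the anatomy: once two conflicting loops are seen to share a neuron, no further connection can remove it. The theorem concerns what a wiring allows, and the open sets of parameters constructed here may be small. Last, the role of the lateral connection in the feedback-triad can now be stated exactly, when the feed-forward synapses are excitatory and all three neurons may receive input. Without the lateral connection, the triad permits chaos if and only if its two feedback synapses have opposite signs. With it, the triad permits chaos if and only if at least one of them is inhibitory.

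\end{document}
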